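# Splitting Self-avoiding Walks: Spread Interdiction in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The Spread Interdiction problems ask for $k$ edges, or $k$ nodes, whose removal most reduces an epidemic under the Linear Threshold model. Nguyen et al. obtained a $(1-1/e-\epsilon)$-approximation by sampling hitting self-avoiding walks. Their method and its successors have worst-case time bounds that are at least quadratic, even on sparse networks.

We obtain the same guarantee in subquadratic time, for every network and every budget. For fixed $\epsilon$, the time is $\tilde O(m+n^{3/2})$ for node removal and $\tilde O(n+m^{5/3})$ for edge removal. On acyclic networks both algorithms take nearly linear time. The dependence on $1/\mathsf{OPT}$ is only polylogarithmic. We split walks according to their chance of reaching a source, and we bound the effort wasted on walks that later run into themselves.

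## 1 Introduction

False reports travel along the links of a social network, and an operator who wants to contain one can disable only a few links or accounts. Nguyen et al. [1] modelled this choice as *Edge-based* and *Node-based Spread Interdiction* (eSI and nSI). Their main theorem gives a $(1-1/e-\epsilon)$-approximation with probability $1-\delta$. The algorithm samples backward walks that reach a source of the epidemic and covers them greedily.

Producing those walks is expensive. Take a unit-weight directed path on $n-2$ unsuspected nodes, together with a separate edge leaving a known source. The rejection sampler of [1] spends $\Theta(n^2)$ time on each accepted walk.

The best explicit bounds we know are due to Sun, Rui and Chen [4]. Their reverse sampler leads to time $\tilde O(knL/(\epsilon^2\mathsf{OPT}))$, where $L$ is the mean cost of a backward walk. They also analyze a forward sampler and a sampler for acyclic networks. Each of the three bounds is at least quadratic on some sparse networks.

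We give, to our knowledge, the first worst-case subquadratic algorithms for these problems.

- **Edges.** When every edge may be removed, the time is $\tilde O_\epsilon(n+m^{5/3})$. It is $\tilde O_\epsilon(m\sqrt n)$ when all degrees are $O(m/n)$ (Theorem 1).
- **Nodes.** When every node may be removed, the time is $\tilde O_\epsilon(m+n^{3/2})$. This also covers the setting of [4], where the sources are known and cannot be removed (Theorem 2).
- **Acyclic networks.** Both bounds fall to $\tilde O_\epsilon(m+n)$, for every $k$.

The improvement is in running time, and the approximation ratio is unchanged. For an arbitrary set of removable elements we prove only a polynomial bound (Proposition 3). The hidden logarithmic factors are large, and we report no experiments.

**Organization.** Section 2 defines the problems, and Section 3 states the inequalities on walks. Section 4 describes the samplers, and Section 5 the approximation algorithms. Sections 6 and 7 discuss related work and conclude. All proofs are in the appendices.

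## 2 Models and Problem Definitions

### 2.1 Linear Threshold Model

Let $\mathcal G=(V,E,w)$ be a simple directed graph with $n\ge2$ nodes and $m$ edges. The weights are nonnegative and satisfy $\sum_u w(u,v)\le1$ for each $v$. Write $d(v)$ for the total degree of $v$.

Each node $v$ is independently a source with probability $p(v)$. In the live-edge form of the model [2], each node $v$ also independently selects at most one incoming edge, taking $(u,v)$ with probability $w(u,v)$. The infected nodes are those reachable from a source along selected edges.

### 2.2 Spread Interdiction in Networks

For a set $S$ of edges or nodes, let $D(S)$ be the decrease in the expected number of infected nodes when $S$ is deleted. The other weights stay fixed, and deleted nodes count as uninfected.

**Definition 1 (eSI and nSI).** Given candidates $C\subseteq E$ (eSI) or $C\subseteq V$ (nSI) and a budget $1\le k\le N=|C|$, maximize $D(S)$ over $S\subseteq C$ with $|S|\le k$. The optimum is denoted $\mathsf{OPT}$.

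Outside Proposition 3 we take $C=E$ or $C=V$. We assume $\mathsf{OPT}>0$, $0<\epsilon\le1/10$ and $0<\delta<1$. Arithmetic operations and uniform random draws have unit cost. The notation $\tilde O$ hides fixed powers of $\log\bigl(n/(\epsilon\delta\min\{1,\mathsf{OPT}\})\bigr)$, and $\tilde O_\epsilon$ also hides powers of $1/\epsilon$.

Let $U(u)$ be the strongly connected component of $u$. Define

$$\nu(u)=|U(u)|^{1/2}\ \text{ for nSI},\qquad \nu(u)=\Big(\sum_{z\in U(u)}d(z)^2\Big)^{1/2}\ \text{ for eSI},\qquad K=\sum_{u\in V}\nu(u).$$

## 3 Hitting Self-avoiding Walks

### 3.1 Definition and Properties

Following selected edges backward gives a substochastic chain on $V\cup\{\top\}$, where $\top$ means that a source was found:

$$P(v,\top)=p(v),\qquad P(v,u)=(1-p(v))\,w(u,v).$$

We identify the transition $v\to u$ with the edge $(u,v)$. Transitions to $\top$ are not edges.

A *path* is a sequence of distinct states that starts in $V$ and follows transitions. Its weight $\pi$ is the product of its transition probabilities, and the weight of a family is the sum over its members. A *hitting self-avoiding walk* (HSAW) is a path ending at $\top$. Let $q(v)$ be the weight of the HSAWs from $v$, and put $q(\top)=1$.

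A node is infected exactly when its unique backward walk is an HSAW. Deleting $S$ saves it exactly when that walk meets $S$. Hence, as shown in [1],

$$D(S)=\pi(\{\text{HSAWs containing an element of }S\}).\tag{1}$$

In particular, $D(H)\le(1+|H|/k)\,\mathsf{OPT}$ for every $H\subseteq C$.

A path is *admissible* if it contains a candidate. A family of paths is *prefix-free* if no member is a proper prefix of another. In such a family, the paths with a given first node have total weight at most 1.

**Smoothing.** Let $\omega=\max_vP(v,\top)$ for nSI, and $\omega=\max_{v,u\in V}P(v,u)P(u,\top)$ for eSI. Grouping HSAWs by their first node and their last node or edge gives $\omega\le\mathsf{OPT}\le n^3\omega$.

Let $\eta$ be the largest power of two not exceeding $c_0(\epsilon\delta\omega/n)^{10}$, where $c_0$ is a small absolute constant. Set

$$\Lambda=1+\ln(n/\eta)=\tilde O(1).$$

Let $P_t$ be the chain that jumps to $\top$ with probability $t$ at each step and otherwise follows $P$. Replacing $P$ by $P_\eta$ changes each $D(S)$ by at most $n^2\eta$. We make this replacement from now on.

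All chains below are therefore *smooth*, meaning that $P(v,\top)\ge\eta$ for every $v$. Deleting nodes or edges preserves smoothness.

### 3.2 Splices and Their Shortcuts

Our sampler values a partial path $Q$ at $q(\operatorname{end}Q)$. This overestimates its chance of success, since the continuation must avoid $Q$. The cost of sampling is governed by

$$\Phi(\mathcal Q)=\sum_{Q\in\mathcal Q}\pi(Q)\,q(\operatorname{end}Q).$$

**Definition 2 (Splice).** A *splice* is a pair $(Q,R)$, where $Q$ is a path and $R$ is an HSAW from $\operatorname{end}Q$. If $Q$ ends at $\top$, then $R=(\top)$. Its weight is $\pi(Q)\pi(R)$. Its *junction* is the first state $z$ of $Q$ that lies on $R$. Its *shortcut* is the HSAW that follows $Q$ up to $z$ and $R$ from there.

Thus $\Phi(\mathcal Q)$ is the weight of the splices with $Q\in\mathcal Q$.

**Lemma 1.** Let $\mathcal Q$ be prefix-free, and let $\mathcal F$ be a family of HSAWs. The splices with $Q\in\mathcal Q$ and shortcut in $\mathcal F$ have weight at most $(\Lambda-1)\pi(\mathcal F)+\eta$.

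**Corollary 2.** Let $\mathcal Q$ be prefix-free.

(a) If all its paths start at $x$, then $\Phi(\mathcal Q)\le\Lambda q(x)$.

(b) If all its paths are admissible and end in $V$, then $\Phi(\mathcal Q)\le\Lambda D(C)+\eta$.

The next lemma is the source of the exponent $3/2$. If $\Phi$ is large at a node, then a small set of candidates blocks a comparable weight of true HSAWs.

**Lemma 3.** For $A\subseteq V$, let $\mathcal Q_A$ consist of the admissible paths that end in $A$ and contain no other node of $A$. Then

$$\Phi(\mathcal Q_A)\le2\Lambda\,\mathsf{OPT}\Big(1+\frac{13}{k}\sum_{u\in A}\nu(u)\Big)+2\eta.$$

## 4 Scalable HSAW Sampling Algorithms

### 4.1 Guided Splitting

A *guide* is a function $h$ whose values are powers of two, with $q\le h\le8q$ and $h(\top)=1$. Put

$$c=324\Lambda^2,\qquad J=\lceil\log_2(3n/\eta^3)\rceil,\qquad\beta=1+8cJ.$$

The *window* of a node $z$ is $W(z)=\{u\in V:h(z)/c\le h(u)\le c\,h(z)\}$. There are $O(\Lambda)$ distinct windows. The sampler branches only on transitions that leave the current window.

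> **Algorithm 1: Split$(y,F)$**, with start $y$ and forbidden nodes $F\not\ni y$.
>
> A *particle* is a path. Begin with the particle $(y)$, of generation 0. Process a particle $Q$ that was created with last state $z$ as follows.
>
> 1. If $z=\top$, output $Q$. Otherwise, if its generation is $J$, drop it. Otherwise repeat Steps 2 and 3, keeping $z$ fixed.
> 2. Let $v=\operatorname{end}Q$. For each state $u\notin W(z)$, propose $\mathrm{Poisson}(P(v,u)h(u)/h(z))$ copies of $Qu$. If $u\notin Q\cup F$, these become particles of the next generation.
> 3. Draw a step from $P(v,\cdot)$. If it leads to a node of $W(z)\setminus(Q\cup F)$, append that node to $Q$. Otherwise stop.

A *scoring* gives every output an independent random value in $[0,1]$, whose law depends only on the output path.

**Lemma 4.** After $\tilde O(m+n)$ preprocessing, a run of Split$(y,F)$ has the following properties.

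(a) Each HSAW $\Gamma$ from $y$ that avoids $F$ is output $\pi(\Gamma)/h(y)$ times in expectation, except for a family of weight at most $\eta^2/n$ that is never output.

(b) The expected number of proposals is $\tilde O(1)$. The expected time is $\tilde O(\Phi(\mathcal P)/h(y))\le\tilde O(n)$, where $\mathcal P$ is the family of paths in $V\setminus F$ from $y$.

(c) Under any scoring, the total score $X$ satisfies $\mathbb Ee^{\theta X}-1\le(\theta+\beta\theta^2)\mathbb EX$ for $|\theta|\le1/\beta$.

**Definition 3 (Sample).** A random multiset of members of $\mathcal F$ is a *$(\lambda,\gamma)$-sample* of $\mathcal F$ if both conditions below hold.

- Each $\Gamma\in\mathcal F$ has expected multiplicity $\lambda\pi'(\Gamma)$, where $\pi'\le\pi$. We call $\lambda$ the *rate* and $\pi(\mathcal F)-\pi'(\mathcal F)$ the *loss*.
- Under any scoring, the total score satisfies $\ln\mathbb Ee^{\theta X}\le(\theta+\gamma\theta^2)\mathbb EX$ for $|\theta|\le1/\gamma$.

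Independent samples of disjoint families at a common rate combine into one sample, and their losses add. If $\mathbb EX\le M$ and $0<\xi\le1$, then Markov's inequality with $\theta=\pm\xi/(2\gamma)$ gives

$$\Pr[\,|X-\mathbb EX|\ge\xi M\,]\le2e^{-\xi^2M/(4\gamma)}.\tag{2}$$

**Corollary 5.** Take a prefix-free family of paths in $V$, called *roots*. For each root $O$, make $\mathrm{Poisson}(\lambda\pi(O)h(\operatorname{end}O))$ runs of Split from $\operatorname{end}O$. Forbid the other nodes of $O$, and prepend them to the outputs. The result is a $(\lambda,\beta)$-sample of the HSAWs that extend a root, with loss at most $\eta^2$.

The *direct sampler* uses as roots all nodes for nSI and all edges for eSI. By Lemma 4(b), its expected time is

$$\tilde O\big(m+n+\lambda\,\Phi(\{\text{admissible paths in }V\})\big).\tag{3}$$

### 4.2 Computing a Guide

**Lemma 6.** For a smooth chain, a guide with $q\le h\le4q$ can be computed in time $\tilde O(m+n)$, with failure probability at most $\eta$.

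We store and reuse guides, so they may be regarded as drawn in advance, one for each chain. In the analysis, a failed guide computation is replaced by a correct answer. The same applies to the size tests in the proof of Lemma 7, each of which fails with probability at most $\eta$. Appendix B accounts for these failures.

### 4.3 Sampling Through a Landmark

For eSI, Lemma 3 is weak when some degrees are very large. We then stop walks at a set $A$ of *landmarks* and sample the HSAWs through each landmark separately.

For $u\in A$, let $\mathcal Q_u$ consist of the paths with at least one edge that end at $u$ and contain no other landmark. Let $D_u$ be the weight of the HSAWs that extend a path of $\mathcal Q_u$.

**Lemma 7.** Let $\lambda\le1/(8n^3\eta)$, and put $T_u=1+\lambda D_u$ and $M_u=\lambda(\Phi(\mathcal Q_u)+n^2\eta)$. A $(\lambda,5\beta)$-sample of these HSAWs, with loss at most $4\eta^2$, can be drawn in expected time

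$$\tilde O\big((m+n)(T_u+\sqrt{T_uM_u})\big).$$

The *landmark sampler* puts each node in $A$ independently with probability $\rho=m^{-2/3}$. It divides the admissible HSAWs into three classes.

1. Those that avoid $A$ are sampled by the direct sampler, with $A$ deleted.
2. Those that start in $A$ are sampled by Corollary 5, with the one-edge paths from $A$ as roots.
3. The rest are sampled by Lemma 7, applied to each $u\in A$.

The result is a $(\lambda,5\beta)$-sample with loss at most $(2+4n)\eta^2\le\eta$.

## 5 Approximation Algorithms

Both problems use the same outer algorithm. Step 1 adapts the random reserve of Zhang [5]. Define

$$\lambda(x)=\frac{20\beta\,(k\ln(N+1)+\Lambda)}{\epsilon^2x}.$$

> **Algorithm 2: Interdict.**
>
> For $\lambda=1/n,\,2/n,\,4/n,\dots$, up to the first value that is at least $\lambda(\omega/2)$, run $\log_2(1/\eta)$ independent *trials*:
>
> 1. Put each candidate in $S_0$ independently with probability $\alpha=\epsilon k/(4N)$. Abort if $|S_0|>\epsilon k$.
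> 2. Delete $S_0$, and sample the remaining admissible HSAWs at rate $\lambda$.
> 3. Greedily choose a set $T$ of $k-|S_0|$ candidates to cover the sample. The answer of the trial is $S_0\cup T$.
>
> Abort any trial that exceeds the time cap specified in Appendix B. Return the answer of a completed trial of largest rate, or $\emptyset$ if there is none.

### 5.1 Edge-based Spread Interdiction Algorithm

Step 2 uses the direct sampler if $K\le m^{5/3}$, and the landmark sampler otherwise.

**Theorem 1.** For eSI with $C=E$ and any budget $k$, one can find $\hat S$ with $|\hat S|\le k$ and

$$\Pr[D(\hat S)\ge(1-1/e-\epsilon)\,\mathsf{OPT}]\ge1-\delta$$

in worst-case time $\tilde O\big(n+\epsilon^{-3}(m+\min\{m^{5/3},K\})\big)$.

Here $K=2m$ on acyclic networks, and $K=O(m\sqrt n)$ if all degrees are $O(m/n)$.

### 5.2 Node-based Spread Interdiction Algorithm

Step 2 uses the direct sampler.

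**Theorem 2.** For nSI with $C=V$ and any budget $k$, the same guarantee is achieved in worst-case time

$$\tilde O(m+n/\epsilon^3+K/\epsilon^2),\qquad\text{where }K\le n^{3/2}.$$

On acyclic networks $K=n$. If the sources are known and cannot be removed, merge them into $\top$. The proof uses only the chain, so it applies unchanged.

### 5.3 Restricted Candidate Sets

The theorems of [1] are stated for arbitrary $C$. Their cap on the sample size, however, assumes that $\mathsf{OPT}$ is at least a $k/m$ fraction of the total spread ($k/n$ for nodes). For restricted $C$ this can fail by an arbitrary factor. Splitting needs no such assumption.

**Proposition 3.** For either problem and any $C$, the same guarantee is achieved in time polynomial in the input length, $1/\epsilon$ and $\log(1/\delta)$.

## 6 Related Work

Khalil, Dilkina and Song [3] gave greedy guarantees for edge deletion under the Linear Threshold model. Nguyen et al. [1] introduced the formulation used here and identity (1). The closest later work is [4], which also reweights walks by infection probabilities. It does so only on acyclic networks, where these probabilities are easy to compute and a walk cannot meet itself. Other recent blocking algorithms use dominator trees [12] or address the independent cascade model [13].

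For influence maximization, Seddighin [6] and Zhang [5] obtained nearly linear time for every budget. A sample in that problem need not reach a source, so the rare conditioning treated here does not arise.

Several of our tools are borrowed. Splitting and pruning of self-avoiding walks is standard in simulation; see Grassberger [9]. Lemma 1 uses the loop decomposition of random walk [8], and Lemma 3 uses the stable lotteries of Cheng, Jiang, Munagala and Wang [7]. The moment bound in Lemma 4 is Khas'minskii's argument. Lemma 6 refines weights along an annealing schedule, as Jerrum, Sinclair and Vigoda do [10]. Lemma 7 uses a weighted form of the degree ordering of Chiba and Nishizeki [11].

## 7 Conclusion

Spread Interdiction admits a $(1-1/e-\epsilon)$-approximation in subquadratic time, however large the budget, with only polylogarithmic dependence on the rarity of infection. We do not know whether nearly linear time is possible on all networks, or subquadratic time for all candidate sets.

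## Appendix A: Proofs of Lemmas

### Proof of Lemma 1

Let $\Gamma=(z_0,\dots,z_l,\top)$ be an HSAW. A *loop at $z_i$* is a nontrivial closed walk from $z_i$ that avoids $z_0,\dots,z_{i-1}$ and returns to $z_i$ only at its end. Let $r_i$ be the total weight of these loops, and put $r(\Gamma)=\sum_ir_i$.

Inserting any sequence of loops at each $z_i$ gives a walk from $z_0$ to $\top$. This walk determines $\Gamma$ and the loops, because $z_{i+1}$ is the state after the last visit to $z_i$. All walks to $\top$ together have weight at most $n$. Since $\sum_{j\ge0}r_i^j\ge e^{r_i}$, we get

$$\sum_\Gamma\pi(\Gamma)e^{r(\Gamma)}\le n.$$

Distinct splices have distinct concatenations, since $\mathcal Q$ is prefix-free. The concatenation of a splice with shortcut $\Gamma$ is either $\Gamma$ itself or $\Gamma$ with one loop at the junction $z$. Indeed, $Q$ and $R$ each visit $z$ once, and neither $R$ nor the later part of $Q$ meets the part of $Q$ before $z$.

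The splices with shortcut $\Gamma$ therefore weigh at most $\pi(\Gamma)(1+r(\Gamma))$. Apply $1+r\le L+e^{r-L}$ with $L=\ln(n/\eta)$, and sum over $\mathcal F$. ∎

### Proof of Corollary 2

For (a), apply Lemma 1 to all HSAWs from $x$, and use $q(x)\ge\eta$.

For (b) we prove a more general bound. Given $H\subseteq C$, call a splice with $Q\in\mathcal Q$ *$H$-blocked* in either of two cases:

- its shortcut meets $H$;
- the problem is eSI, the shortcut has no edge, and $R$ meets $H$.

By Lemma 1 and (1), splices of the first kind weigh at most $(\Lambda-1)D(H)+\eta$. In a splice of the second kind, $Q$ runs from the last node of $R$ to the first node of $R$. For fixed $R$, such paths $Q$ weigh at most 1. So the second kind weighs at most $D(H)$, and

$$\text{the }H\text{-blocked splices weigh at most }\Lambda D(H)+\eta.\tag{4}$$

Suppose that $Q$ has an edge and the shortcut has none. Then $R$ joins the two distinct ends of $Q$, so $R$ begins with an edge. Hence every splice is $C$-blocked, which proves (b). ∎

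### Proof of Lemma 3

We use the following fact from [7].

*For a random sequence of distinct candidates and an integer $\kappa\ge1$, there is an independent random set $H$ of at most $\kappa$ candidates with this property. For every candidate $e$, the probability that $e$ occurs in the sequence, with neither $e$ nor any earlier term in $H$, is at most $1/\kappa$.*

Here is the proof. By the minimax theorem, it suffices to respond to a given distribution of $e$. Form $H$ from $\kappa$ independent draws from that distribution. Among these draws and $e$, at most one occurs strictly first in the sequence. By symmetry, this is $e$ with probability at most $1/(\kappa+1)$.

Fix $u\in A$ such that the paths of $\mathcal Q_A$ ending at $u$ have positive weight. Draw such a path $Q$ and an HSAW $R$ from $u$, independently and in proportion to weight. Apply the fact with $\kappa=\lceil5\nu(u)\rceil$ to $Q$ and to the reversal of $R$. This gives independent sets $H_u$ and $H'_u$.

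Let $H$ be the union of these sets over $u$. For eSI, also add the edges incident to $A$. Then $|H|\le13\sum_{u\in A}\nu(u)$.

Suppose $(Q,R)$ is not $H$-blocked, and let $z$ be its junction. Then $z\in U(u)$, the part of $Q$ up to $z$ avoids $H_u$, and the part of $R$ from $z$ avoids $H'_u$. For fixed $z$, the last two events are independent.

*Nodes.* Each event has probability at most $1/\kappa$. So the splice is unblocked with probability at most $|U(u)|/\kappa^2\le1/25$.

*Edges.* The two parts cannot both be edgeless, since $R$ would then begin with an edge of $H$. By a union bound over the edges at $z$, each part has an edge and avoids its set with probability at most $d(z)/\kappa\le1/5$. Let $s_z$ be the probability that $Q$ starts at $z$, and $t_z$ the probability that $z$ is the last node of $R$. The splice is unblocked with probability at most

$$\sum_{z\in U(u)}\Big(\frac{d(z)^2}{\kappa^2}+(s_z+t_z)\frac{d(z)}\kappa\Big)\le\frac1{25}+\frac25<\frac12.$$

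In both cases, some outcome of $H$ blocks at least half of $\Phi(\mathcal Q_A)$. Apply (4) and $D(H)\le(1+|H|/k)\mathsf{OPT}$. ∎

### Proof of Lemma 4

A *leg* from $z$ is a path from $z$ whose last state is its only state outside $W(z)$. The legs from $z$ form a prefix-free family, so Corollary 2(a) gives

$$\sum_{L\text{ leg from }z}\pi(L)\,\frac{h(\operatorname{end}L)}{h(z)}\le8\Lambda.\tag{5}$$

Every HSAW splits uniquely into consecutive legs.

**(a)** Consider a particle created at $z$, and a leg $L$ from $z$ that avoids $F$ and the particle's earlier nodes. The expected number of children obtained by appending $L$ is $\pi(L)h(\operatorname{end}L)/h(z)$. These factors telescope. So a path $Q$ that avoids $F$ and consists of at most $J$ legs is created $\pi(Q)h(\operatorname{end}Q)/h(y)$ times in expectation.

It remains to bound the weight of the HSAWs with more than $J$ legs. For a leg ending in $V$, the ratio $g=h(\operatorname{end}L)/h(z)$ is above $c$ or below $1/c$. Thus $\sqrt g\le(g+1)/\sqrt c$. By (5),

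$$\sum_{L:\ \operatorname{end}L\in V}\pi(L)\sqrt g\le\frac{8\Lambda+1}{\sqrt c}\le\frac12.$$

Along $J$ successive such legs, the product of the factors $\sqrt g$ is at least $\sqrt{\eta/8}$, because $\eta\le h\le8$. These sequences of legs therefore weigh at most $2^{-J}\sqrt{8/\eta}\le\eta^2/n$. Every HSAW with more than $J$ legs extends one of them.

**(b)** The paths from $y$ with exactly $i$ legs form a prefix-free family. By Corollary 2(a), each generation has at most $8\Lambda$ particles in expectation. Every proposal, accepted or not, completes a leg from $z$. By (5), each particle makes at most $8\Lambda$ proposals in expectation.

Process the particles depth first, marking the nodes of the current path. With cumulative transition weights for every window, each step or proposal costs $O(\log n)$.

A path $Q\in\mathcal P$ reaches Step 2 at most $\pi(Q)h(z)/h(y)$ times in expectation, where $z$ is the start of its unfinished leg. Here $h(z)\le8c\,q(\operatorname{end}Q)$. Counting each output once for each of its prefixes in $V$, the expected number of nodes written is at most $\Phi(\mathcal P)/h(y)$. This gives the first time bound. Applying Corollary 2(a) to each path length gives $\Phi(\mathcal P)\le n\Lambda q(y)$, and hence the second.

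**(c)** Put $\beta_j=1+8cj$ and fix $|\theta|\le1/\beta$. We show by induction on $j$ that the score $X$ descending from a particle of generation $J-j$ satisfies

$$\mathbb Ee^{\theta X}-1\le(\theta+\beta_j\theta^2)\,\mathbb EX.$$

For an output or a dropped particle, this follows from $X\in[0,1]$.

For any other particle, condition on the walk drawn in Step 3. Let $a_t$ be the expected score descending from the children proposed at its $t$-th position. Put $Y=\sum_ta_t$, so that $\mathbb EY=\mathbb EX$. The Poisson formula and the induction hypothesis give

$$\mathbb Ee^{\theta X}\le\mathbb Ee^{\theta'Y},\qquad\theta'=\theta+\beta_{j-1}\theta^2,\qquad|\theta'|\le2|\theta|.$$

The walk up to its $t$-th position $v_t$ determines $a_t$. Given that part of the walk, the calculation in (a) bounds the mean of $\sum_{s\ge t}a_s$ by $q(v_t)/h(z)\le c$.

Now use $Y^i\le i!\sum_{t_1\le\dots\le t_i}a_{t_1}\cdots a_{t_i}$, and take conditional expectations from the last index to the first. This gives $\mathbb EY^i\le i!\,c^{i-1}\mathbb EY$. Since $c|\theta'|\le1/2$,

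$$\mathbb Ee^{\theta'Y}-1\le(\theta'+2c\theta'^2)\mathbb EY\le(\theta+\beta_j\theta^2)\mathbb EX.\qquad∎$$

### Proof of Corollary 5

The multiplicities and the loss follow from Lemma 4(a), since the roots weigh at most $n$. If one run has score $X$, then $\mathrm{Poisson}(\mu)$ runs have log moment generating function $\mu(\mathbb Ee^{\theta X}-1)$. Apply Lemma 4(c) and sum over the roots. ∎

### Proof of Lemma 6

**Annealing.** Every smooth chain equals $P_\eta$ for some chain $P$. Let $q_t$ be the function $q$ of $P_t$. Condition on the walk of $P$ from $v$, stopped when it repeats a node. Under $P_t$, the success probability is then either $1$ or $1-(1-t)^l$, where $l$ is the number of nodes visited.

So $q_t$ is nonnegative, nondecreasing and concave in $t$, and $q_t/2\le q_{t/2}\le q_t$. A guide with $q_t\le h\le4q_t$ is therefore a guide for $P_{t/2}$. We start from $t=1$ and $h\equiv1$, and halve $t$ until $t=\eta$. It suffices to show how to improve a guide from factor 8 to factor 4.

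**Estimation.** Make $\mathrm{Poisson}(M)$ runs of Split$(v,\emptyset)$, where $M$ is a large constant times $\beta\Lambda$. Let $X$ count the outputs, so $\mathbb EX\le M$. Put $\hat q=h(v)X/M$. By (2), except with probability $e^{-10\Lambda}$,

$$|\hat q-q(v)|\le h(v)/64+\eta^2/n\le q(v)/4.$$

The least power of two that is at least $4\hat q/3$ then lies in $[q(v),4q(v)]$.

Let $B=\tilde O(1)$ be twice the bound on the expected number of runs and proposals. Abandon an attempt that exceeds $B$ of them, and repeat up to $O(\Lambda)$ times. By a union bound over nodes, stages and attempts, the failure probability is at most $\eta$. It remains to carry out one attempt for all $v$ in total time $\tilde O(m+n)$.

**Shared randomness.** Draw $B$ independent tables $f_1,\dots,f_B$. Each table assigns to every node an independent step of the chain, with $\top$ treated as stopping. In the attempt for $v$, the $i$-th particle takes its Step 3 moves from $f_i$.

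A particle reads each entry at most once, so every attempt has the correct law. Attempts for different nodes are dependent, which does not affect the union bound.

**Data structures.** Delete one arc from each cycle of $f_i$, leaving a forest. The distinct nodes of any trajectory form at most two upward paths in this forest. Number the nodes by a heavy-path decomposition [14]. Every initial segment of a trajectory is then a union of $O(\log n)$ intervals, which can be listed in $O(\log n)$ time.

For each table and each window $W$, store prefix sums of $\mathbf 1[v\notin W]$ and of $\sum_{u\notin W}P(v,u)h(u)$ in this numbering, where $P$ is now the current chain. For each pair of tables, store the $n$ pairs of node numbers in a range tree [15]. A range tree tests a rectangle for emptiness in $O(\log^2n)$ time. All of this takes $\tilde O(m+n)$ time to build.

We can now test in time $\tilde O(1)$ whether a segment stays in a window, and whether segments from two tables intersect.

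**Simulation.** The past of a particle consists of at most $J$ segments. Binary search therefore finds its stopping point in time $\tilde O(1)$. The number of its proposals is Poisson, with a mean given by the prefix sums. Each proposal is located by binary search and checked against the past in time $\tilde O(1)$. Thus an attempt costs $\tilde O(1)$ per node. ∎

### Proof of Lemma 7

Call $Q\in\mathcal Q_u$ and an HSAW $R$ from $u$ *compatible* if they share only $u$. The HSAWs to be sampled correspond to the compatible pairs. Let $a(Q)$ be the weight of the $R$ compatible with $Q$, and $b(R)$ the weight of the $Q$ compatible with $R$. Then

$$D_u=\sum_Q\pi(Q)a(Q)=\sum_R\pi(R)b(R).$$

**Sampling one side.** The $R$ compatible with $Q$ are the HSAWs from $u$ after deleting $Q\setminus\{u\}$. A guide for that chain gives an estimate $\hat a(Q)\in[a(Q),4a(Q)]$, and Corollary 5 samples these $R$. With nothing deleted, we get $\hat q\in[q(u),4q(u)]$ and a sampler for all $R$.

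For the $Q$ compatible with $R$, delete the nodes of $A\cup R$, and set the transition from each remaining $v$ to $\top$ to $P(v,u)+\eta$. This chain is substochastic and smooth. Sample its HSAWs with all nodes as roots. Keep an output with last node $v$ with probability $P(v,u)/(P(v,u)+\eta)$, and replace $\top$ by $u$. This thinning can be absorbed into a scoring, so the result is a sample in the sense of Definition 3.

The sum of the guide values in that chain is an estimate $\hat b(R)\in[b(R),4(b(R)+n^2\eta)]$. Deleting only $A$ gives a sampler for $\mathcal Q_u$, and an estimate $\hat\sigma$ of $\pi(\mathcal Q_u)$ with the same bounds. If $\hat\sigma=0$, there is nothing to sample.

In every case, sampling at rate $\mu$ needs $\tilde O(m+n)$ setup. The expected number of runs is $\mu$ times the estimate, and each run costs $\tilde O(n)$. Note also that $\lambda\hat\sigma\hat q\le16M_u$.

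**Ownership.** Suppose we know a number $\Delta\ge D_u+n^2\eta$. Then

$$\sum_Q\pi(Q)\hat a(Q)\le4\Delta,\qquad\sum_R\pi(R)\hat b(R)\le4\Delta.\tag{6}$$

Say that $Q$ *owns* a compatible pair if $\hat a(Q)/\hat q\le\hat b(R)/\hat\sigma$, and that $R$ owns it otherwise.

The partners in the pairs owned by $Q$ weigh at most $\hat a(Q)$. By (6) and Markov's inequality, they also weigh at most $4\Delta\hat q/(\hat\sigma\hat a(Q))$. Taking the geometric mean, they weigh at most $w_1=2\sqrt{\Delta\hat q/\hat\sigma}$. In the same way, the partners in the pairs owned by $R$ weigh at most $w_2=2\sqrt{\Delta\hat\sigma/\hat q}$.

**Sampling pairs.** Sample $\mathcal Q_u$ at rate $\lambda w_1$. For each occurrence of a path $Q$, sample the compatible $R$ at rate $1/w_1$, and keep the pairs owned by $Q$. Independently, do the symmetric operation with $w_2$.

Every pair has exactly one owner, so the overall rate is $\lambda$. A sample of prefixes loses at most $\eta^2$, and a sample of suffixes at most $\eta^2/n$. Prefixes weigh at most $n$ and suffixes at most 1, so the total loss is at most $4\eta^2$.

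Fix a scoring, and let $X$ be the score of the first operation. One occurrence of $Q$ contributes a score of mean $\mu(Q)\le1$, by the choice of $w_1$. So $\mu$ is itself a scoring of the outer sample. For $|\theta|\le1/(5\beta)$, put $\theta'=\theta+\beta\theta^2$. Applying Definition 3 to the inner samples and then to the outer one gives

$$\ln\mathbb Ee^{\theta X}\le\ln\mathbb Ee^{\theta'\sum\mu(Q)}\le(\theta'+\beta\theta'^2)\mathbb EX\le(\theta+5\beta\theta^2)\mathbb EX.$$

The same holds for the second operation.

The expected number of outer runs and outputs is $O(\lambda\sqrt{\Delta\hat\sigma\hat q})$. By (6), the expected number of inner runs and outputs is $O(\lambda\Delta)$. Each output needs at most one new guide. The expected time is therefore

$$\tilde O\big((m+n)(1+\lambda\Delta+\lambda\sqrt{\Delta\hat\sigma\hat q})\big).\tag{7}$$

**Finding $\Delta$.** Start with $\Delta=2n$. While $\Delta\ge1/\lambda$, perform a *size test*: draw a fresh sample as above, at a rate equal to a large constant times $\beta\Lambda/\Delta$. By (2), its size divided by its rate is within $\Delta/8$ of $D_u$, except with probability $\eta$.

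If this estimate exceeds $\Delta/4$, stop, since then $\Delta\le8D_u$. Otherwise $D_u+n^2\eta\le\Delta/2$, and we halve $\Delta$.

There are $\tilde O(1)$ tests. By (7), each costs $\tilde O((m+n)(1+\sqrt{M_u}))$. At the end $\lambda\Delta\le8T_u$, so (7) gives the stated bound for the final sample. ∎

## Appendix B: Proof of Theorems 1 and 2

Here $\mathsf{OPT}$ refers to the smoothed chain, so $\omega/2\le\mathsf{OPT}\le n$. Put $\lambda^*=\lambda(\mathsf{OPT})$. One of the rates tried lies in $[\lambda^*,2\lambda^*)$. Every rate tried is $\tilde O(n^2/(\epsilon^2\omega))$, and so meets the condition of Lemma 7 when $c_0$ is small.

**Accuracy.** Consider a trial with $\lambda\ge\lambda^*$, run without its time cap. Condition on $S_0$ with $|S_0|\le\epsilon k$. Put $f(T)=D(S_0\cup T)-D(S_0)$, and let $X(T)$ count the sampled HSAWs that meet $T$.

For $|T|\le k$ we have $f(T)\le\mathsf{OPT}$ and $f(T)-\eta\le\mathbb EX(T)/\lambda\le f(T)$. There are at most $(N+1)^k$ such sets. By (2), except with probability $\eta$, all of them satisfy

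$$|X(T)/\lambda-f(T)|\le2\epsilon\,\mathsf{OPT}.$$

After $j$ steps, greedy covers at least a $1-e^{-j/k}$ fraction of what the best $k$ candidates cover [16]. For $j\ge(1-\epsilon)k$, this fraction is at least $1-1/e-\epsilon$. If $S^*$ is optimal, the answer of the trial therefore satisfies

$$D(S_0\cup T)\ge D(S_0)+(1-1/e-\epsilon)f(S^*)-4\epsilon\,\mathsf{OPT}\ge(1-1/e-5\epsilon)\,\mathsf{OPT}.$$

Undoing the smoothing costs at most another $\epsilon$ in the ratio. Running the algorithm with $\epsilon/6$ gives the stated ratio.

With a bucket queue, greedy takes time linear in $N$ plus the total length of the sample. It remains to bound the sampling time at the rate in $[\lambda^*,2\lambda^*)$. At that rate, $\lambda\,\mathsf{OPT}=\tilde O(k/\epsilon^2)$.

**Time of the direct sampler.** Deleting $S_0$ can only decrease $q$. A path $Q$ with $|Q|$ nodes survives with probability at most $(1-\alpha)^{|Q|-1}$.

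For the analysis, let $A$ contain each node independently with probability $\alpha$. An admissible path $Q$ in $V$ belongs to $\mathcal Q_A$ with probability $\alpha(1-\alpha)^{|Q|-1}$. By Lemma 3, the expectation of the last term of (3) is at most

$$\frac\lambda\alpha\,\mathbb E\,\Phi(\mathcal Q_A)\le\frac\lambda\alpha\Big(2\Lambda\,\mathsf{OPT}\Big(1+\frac{13\alpha K}k\Big)+2\eta\Big)=\tilde O\Big(\frac N{\epsilon^3}+\frac K{\epsilon^2}\Big).$$

The expected time of the trial is thus $\tilde O(m+n+N/\epsilon^3+K/\epsilon^2)$.

**Time of the landmark sampler.** Discard isolated nodes, so that $n\le2m$. Put

$$M=\lambda(\Lambda D(E)+\eta)=\tilde O(m/\epsilon^2).$$

By Corollary 2(b), $\lambda\Phi(\mathcal Q)\le M$ for every prefix-free family $\mathcal Q$ of admissible paths in $V$.

*Class 1.* The paths with $i$ nodes form a prefix-free family, and each avoids the landmarks with probability $(1-\rho)^i$. By (3), the expected time is $\tilde O(m+M/\rho)=\tilde O(m^{5/3}/\epsilon^2)$.

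*Class 2.* The expected number of runs is at most $4\rho M$, and each costs $\tilde O(n)$. The total is $\tilde O(m^{4/3}/\epsilon^2)$.

*Class 3.* The union of the families $\mathcal Q_u$ is prefix-free, so $\sum_uM_u\le M+1$. An HSAW $\Gamma$ with $j\ge1$ edges avoids $S_0$ and meets a landmark with probability at most

$$\rho(j+1)(1-\alpha)^j\le\frac{2\rho}\alpha\,j\alpha(1-\alpha)^{j-1}\le\frac{2\rho}\alpha\Pr[S_0\text{ meets }\Gamma].$$

Since $\mathbb ED(S_0)\le(1+\alpha m/k)\mathsf{OPT}\le2\,\mathsf{OPT}$, it follows that

$$\mathbb E\sum_{u\in A}T_u\le\rho n+\frac{4\rho\lambda\,\mathsf{OPT}}\alpha=\tilde O(m^{1/3}/\epsilon^3).$$

By Lemma 7 and Cauchy–Schwarz, the expected time is

$$\tilde O\Big(m\Big(\frac{m^{1/3}}{\epsilon^3}+\sqrt{\frac{m^{1/3}}{\epsilon^3}\cdot\frac m{\epsilon^2}}\Big)\Big)=\tilde O(m^{5/3}/\epsilon^3).$$

**The cap and the failure probability.** Set the time cap to four times the expected-time bound for the sampler in use. This bound is explicit in $n,m,K,\epsilon$ and $\Lambda$, so the algorithm need not know $\mathsf{OPT}$. There are $O(\Lambda^2)$ trials, which gives the worst-case times in both theorems.

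At the rate in $[\lambda^*,2\lambda^*)$, each of the two reasons for aborting has probability at most $1/4$, by Markov's inequality. So some trial at that rate completes, except with probability $\eta$. The returned answer then comes from a rate of at least $\lambda^*$. A union bound makes all such trials accurate, except with probability $O(\Lambda^2\eta)$.

Finally, the caps allow at most $\tilde O(n^4/\epsilon^3)$ guide computations and size tests, each failing with probability at most $\eta$. Since $\Lambda=O(\log(1/\eta))$, the total failure probability is at most $\delta$ when $c_0$ is small enough. ∎

## Appendix C: Proof of Proposition 3

Let $\omega$ be the $n$-th power of the smallest positive transition probability of the original chain. Then $\omega\le\mathsf{OPT}$, and $\log(1/\omega)$ is polynomial in the input length. Run Algorithm 2 with $S_0=\emptyset$, using as roots the paths that end with their first candidate.

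Fix a candidate $e$.

- If $e$ is a node $y$, put $v=y$ and $r_e=h(y)$.
- If $e$ is a transition $v\to y$, take a guide $h$ for the chain with $v$ deleted, and put $r_e=P(v,y)h(y)$. Runs for $e$ use this chain, which is valid because their roots contain $v$.

In both cases $r_e$ is at most four times the weight of the HSAWs that begin with $e$. Hence $r_e\le4\,\mathsf{OPT}$.

From every node, start $\mathrm{Poisson}(\lambda r_e)$ ordinary walks. Keep those that reach $v$ without a repetition or an earlier candidate. In the edge case, append $y$, and discard the walk if it already contains $y$.

By Poisson thinning, each root $O$ ending with $e$ is produced an independent $\mathrm{Poisson}(\lambda\pi(O)h(y))$ number of times. Start one run of Split for each occurrence. The proof of Corollary 5 treats each root separately, so it gives a $(\lambda,\beta)$-sample with loss at most $\eta^2$.

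For $\lambda<2\lambda^*$, the expected time is $\tilde O(N(m+n^2k/\epsilon^2))$, where $\tilde O$ now hides powers of the new $\Lambda$. The accuracy and capping arguments of Appendix B complete the proof. ∎
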